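# Limits of Transitivity in Latent Space Network Models on the Eight Thurston Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent distance model is expected to produce triangles, because two neighbours of a node are close to each other. We determine how far this holds in each of the eight three-dimensional model geometries, for independent ties, arbitrary positions and any tie probability that does not increase with distance. There are three answers. The largest mean degree of an $N$-node model without triangles is of order $1$ in the constant-curvature spaces, in $\mathbb S^2\times\mathbb R$ and in Nil. It is of order $\log N$ in $\mathbb H^2\times\mathbb R$ and $\widetilde{\mathrm{SL}}(2,\mathbb R)$, and of order $N$ in Sol. Above a constant multiple of these levels, mean degree $D$ forces at least a constant times $D^3$ expected triangles. Sol escapes because, at large horizontal separation, its distance decreases with the difference in height. Its logistic models therefore approximate every complete multipartite graph. Counts of edges and triangles separate one fixed Sol model from all models on the other seven geometries. For logistic models with unit slope, the largest divergence from a Sol model to a constant-curvature family is $\log 2-o(1)$ per dyad, the maximum possible.

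## 1 Introduction

A latent space model gives each node of a network a position in a metric space and makes nearby nodes more likely to be tied (Hoff, Raftery and Handcock, 2002). A standard argument for such models is that the triangle inequality produces transitivity. The argument has a gap. Two points within distance $R$ of a third are only within $2R$ of each other. In Euclidean space a packing argument closes the gap, but in a space of exponential volume growth the packing constant increases with $R$.

Consider a network in which ties join unlike nodes, such as buyers and sellers or proteins with complementary binding sites. It can have many ties and almost no triangles. A practitioner choosing a latent geometry then faces two questions. How dense can a model on that geometry be before triangles become unavoidable? And if geometries differ in this respect, how much can be lost by fitting the wrong one?

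The closest work is that of Papamichalis and Ruane (2026), who develop these models on Nil, Sol and $\widetilde{\mathrm{SL}}=\widetilde{\mathrm{SL}}(2,\mathbb R)$. They prove, locally in distance space, that the divergence to $\mathbb R^3$, $\mathbb H^3$ or $\mathbb H^2\times\mathbb R$ is $O(\varepsilon^6)$ for configurations of scale $\varepsilon$. Their computed divergences from Sol to $\mathbb H^3$ are at most about $0.003$ per dyad. They attribute transitivity to the metric, and at the scales they consider they group Sol with $\mathbb H^3$ for undirected ties. They leave open what happens when the scale is unrestricted.

Two other lines of work bear on the questions. Hoff (2008) points out that Euclidean distance models represent stochastic equivalence without homophily poorly, and Rastelli, Friel and Raftery (2016) compute clustering under Gaussian positions. In geometric graph theory, intersection graphs of Euclidean balls with small cliques are known to be sparse (Miller et al., 1997; Eppstein, 2003), as are those of equal hyperbolic discs of any radius (Bläsius et al., 2024). We know of no corresponding result for $\mathbb H^2\times\mathbb R$, $\widetilde{\mathrm{SL}}$ or Sol.

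This paper shows that the linear bound fails in exactly these three geometries, and finds the bounds that replace it. Theorem 1 gives the largest number of edges of a ball graph with bounded cliques, up to constant factors in seven geometries and exactly in Sol. Its linear case is classical. Theorem 2 gives the sharp relation between mean degree and expected triangles for all non-increasing links. Corollary 1 shows that Sol imposes no asymptotic constraint on the pair of edge and triangle densities. Theorem 3 gives a test whose level holds uniformly over all positions and non-increasing links in the other seven geometries. Theorem 4 shows that the deficit of $\mathbb R^3$, $\mathbb S^3$ and $\mathbb H^3$ against Sol, in the unit-slope logistic model, can be $\log 2-o(1)\approx0.693$ per dyad.

## 2 The eight geometries at large scale

Throughout, $\mathcal M$ is a Thurston geometry with distance $d$, normalised as in Papamichalis and Ruane (2026). The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Table 1 divides the geometries into three types.

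**Table 1.** The three types. By Theorem 2, $L_{\mathcal M}(N)$ is the order of the largest mean degree without triangles.

| Type | Geometries | $L_{\mathcal M}(N)$ | Example of that order |
|---|---|---|---|
| I | $\mathbb R^3,\ \mathbb S^3,\ \mathbb H^3,\ \mathbb S^2\times\mathbb R$, Nil | $1$ | matching |
| II | $\mathbb H^2\times\mathbb R,\ \widetilde{\mathrm{SL}}$ | $\log N$ | hypercube |
| III | Sol | $N$ | complete bipartite graph |

**The geometries of type II.** Write $w=(u,v)$, $v>0$, for a point of the upper half-plane and $d_{\mathbb H}$ for the hyperbolic distance. The metric of $\widetilde{\mathrm{SL}}$ is

$$ds^2=\frac{du^2+dv^2}{v^2}+\Big(d\zeta-\frac{du}{v}\Big)^2 .$$

Since $du/v$ is a primitive of the area form, this agrees with the disc presentation after a function of $w$ is added to $\zeta$. The space is known to be bi-Lipschitz to $\mathbb H^2\times\mathbb R$ (see Fässler and Le Donne, 2018). We need an additive comparison.

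**Lemma 1 (The twist costs a bounded amount).** *Put $t=\zeta/\sqrt2$ and $\Lambda(\rho,t)=\sqrt{\rho^2+t^2}$. There is a constant $C_0$ such that any two points of $\widetilde{\mathrm{SL}}$ satisfy*

$$\big|\,d\big((w,t),(w',t')\big)-\Lambda\big(d_{\mathbb H}(w,w'),\,t-t'\big)\big|\le C_0. \tag{1}$$

In $\mathbb H^2\times\mathbb R$ the left side of (1) is zero, so both geometries can be treated together.

**Sol.** We use coordinates $(x,y,h)$ with metric $e^{2h}dx^2+e^{-2h}dy^2+dh^2$, and call $h$ the height.

**Proposition 1 (Distance decreases with the difference in height).** *Fix $(x,y,h)$ and $(x',y',h')$ with $x\ne x'$ and $y\ne y'$. As $\lambda\to\infty$,*

$$d\big((\lambda x,\lambda y,h),(\lambda x',\lambda y',h')\big)-4\log\lambda\ \longrightarrow\ 2\log\big|(x-x')(y-y')\big|-|h-h'|. \tag{2}$$

A short path must descend to move in $x$ and climb to move in $y$. Endpoints at different heights have already made part of this round trip. Up to a bounded error, (2) follows from the known distance estimate for horospherical products (Ferragut, 2020), and Coiculescu and Schwartz (2022) record a sharp asymptotic of this form on the cut locus. Supplement S1 gives direct proofs of Lemma 1 and Proposition 1.

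## 3 Latent space network models and ball graphs

Let $Z=(z_1,\dots,z_N)\in\mathcal M^N$, with coincident positions allowed, and write $d_{ij}=d(z_i,z_j)$. A *monotone model* has independent undirected ties

$$Y_{ij}\sim\mathrm{Bernoulli}(p_{ij}),\qquad p_{ij}=f(d_{ij}),$$

where $f:[0,\infty)\to[0,1]$ is non-increasing. Both $Z$ and $f$ may depend on $N$. The mean degree of the model is $D=2N^{-1}\sum_{i<j}p_{ij}$, and its expected number of triangles is $\sum_{i<j<k}p_{ij}p_{jk}p_{ik}$.

Two links have a special role. The *logistic model* has $\operatorname{logit}p_{ij}=\alpha-d_{ij}$, with unit slope and a free intercept. The *ball graph* of radius $R>0$ joins $i$ and $j$ exactly when $d_{ij}\le R$.

**Definition 1 (Attained graph).** A graph $G$ is *attained* in $\mathcal M$ if there is a sequence of parameters $(Z,\alpha)$ along which $\alpha-d_{ij}\to+\infty$ on the edges of $G$ and $\alpha-d_{ij}\to-\infty$ on its non-edges.

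An attained graph is a ball graph, and a logistic model can produce it with probability arbitrarily close to one. By Lemma 1, the two geometries of type II attain the same graphs.

## 4 Transitivity and its failure

### 4.1 Two constructions

The hypercube $Q_n$ has vertex set $\{0,1\}^n$, with two vertices adjacent when they differ in one coordinate. It has no triangles, and its degree is the binary logarithm of its size.

**Proposition 2 (Hypercubes and multipartite graphs).**

*(i) Every hypercube is attained in $\mathbb H^2\times\mathbb R$ and in $\widetilde{\mathrm{SL}}$.*

*(ii) Every complete multipartite graph is attained in Sol.*

In (i), the hyperbolic distance records the first coordinate in which two vertices differ, and the distance along the line detects any later difference. In (ii), the parts are placed at different heights. A related discrete picture is the tetrahedron of a Diestel–Leader graph, where a vertical path joins every top vertex to every bottom vertex (Bartholdi and Woess, 2005).

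**Corollary 1 (No constraint in Sol).** *Every limit of the pair (edge density, triangle density) along a sequence of graphs with $N\to\infty$ is also a limit of the expected densities of logistic models in Sol.*

### 4.2 Ball graphs with small cliques

A *fan* in a graph is a pair $(i,S)$ such that $i\notin S$ and $S\cup\{i\}$ is a clique. It *covers* the edges $ij$ with $j\in S$. Both sparsity theorems rest on covering the edges by few fans.

**Proposition 3 (Fan covers).** *Let $G$ be a ball graph of any radius on $N$ nodes.*

*(i) In type I, the edges of $G$ are covered by $CN$ fans.*

*(ii) In type II, for every integer $\ell\ge1$, all but at most $N^22^{-\ell}$ edges of $G$ are covered by $CN\ell$ fans.*

Part (i) is the classical packing argument. For (ii) we route pairs of nodes through hubs in the hyperbolic base.

**Lemma 2 (Hubs).** *There is a constant $C_1$ with the following property. For any $w_1,\dots,w_N\in\mathbb H^2$ and any integer $\ell\ge1$, there is a family of pairs $(o,V)$, with $o\in\mathbb H^2$, $V\subseteq\{1,\dots,N\}$ and $\sum|V|\le2N\ell$, that serves all but at most $N^22^{-\ell}$ dyads. Here $(o,V)$ serves $\{i,j\}$ if $i,j\in V$ and*

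$$d_{\mathbb H}(w_i,o)+d_{\mathbb H}(o,w_j)\le d_{\mathbb H}(w_i,w_j)+C_1 .$$

The lemma combines two known devices. The first is a pair of shifted dyadic grids (see Mei, 2003, and, for hyperbolic space, Kisfaludi-Bak and van Wordragen, 2023). The second is the centroid decomposition used for distance labels in trees (Peleg, 2000). The main step in Proposition 3(ii) concerns the neighbours of a node that are served by a given hub and lie nearer to it. They fall into a bounded number of cliques, whatever the radius.

Let $\mathrm{ex}_{\mathcal M}(N,k)$ be the largest number of edges of an $N$-node ball graph in $\mathcal M$, of any radius, with no clique of more than $k$ nodes. Let $\mathrm{tur}(N,k)$ be the number of edges of the balanced complete $k$-partite graph on $N$ nodes.

**Theorem 1 (Three orders of growth).** *Uniformly in $2\le k\le N$,*

$$\mathrm{ex}_{\mathcal M}(N,k)\ \begin{cases}\asymp kN&\text{in type I},\\[2pt] \asymp kN\log(2N/k)&\text{in type II},\\[2pt] =\mathrm{tur}(N,k)&\text{in Sol}.\end{cases}$$

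*In type II and in Sol the lower bounds are given by attained graphs.*

By Turán's theorem, $\mathrm{tur}(N,k)$ is the maximum over all graphs with this clique bound. Thus a ball graph in Sol can be as dense as any graph without large cliques.

### 4.3 Triangles under an arbitrary link

Let $D_{\mathcal M}(N,\tau)$ be the supremum of the mean degree over all $N$-node monotone models in $\mathcal M$ with at most $\tau$ expected triangles.

**Theorem 2 (Degree against triangles).** *Uniformly in $N\ge3$ and $\tau\ge0$,*

$$D_{\mathcal M}(N,\tau)\asymp\min\big\{N,\ L_{\mathcal M}(N)+\tau^{1/3}\big\}.$$

*In type II and in Sol, when $\tau>0$, the lower bound holds with logistic models alone.*

Hence a monotone model with $D\ge CL_{\mathcal M}(N)$ has at least $cD^3$ expected triangles. This is the order of the count in an Erdős–Rényi graph of the same degree. No larger order can be guaranteed, since coincident positions give that graph. The proof applies Proposition 3 to the level sets of $p_{ij}$. The depth $\ell$ varies with the level, which keeps logarithms out of the term $\tau^{1/3}$.

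### 4.4 Representation deficit and detectability

The effect in Sol does not require positions that depend on $N$.

**Theorem 3 (Detection from two counts).** *There are constants $c,\delta>0$, an intercept $\alpha$ and a mixture $\mu$ of two Gaussian laws in the coordinates $(x,y,h)$, all independent of $N$, with the following property. Consider the test that rejects when the network has at least $N^2/5$ edges and at most $\delta N^3$ triangles.*

*(i) For all large $N$, it rejects with probability at most $e^{-cN^2}$ under every monotone model in every Thurston geometry other than Sol.*

*(ii) It rejects with probability tending to one under the logistic model in Sol with intercept $\alpha$ and positions drawn independently from $\mu$.*

Papamichalis and Ruane (2026) measure the cost of fitting a competitor geometry $\mathcal M'$ by the smallest Kullback–Leibler divergence to its family. The largest such cost for a Sol model is

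$$\Delta_N(\mathcal M')=\sup_P\,\inf_Q\ \mathrm{KL}(P\,\|\,Q),$$

where $P$ and $Q$ range over the $N$-node logistic models in Sol and in $\mathcal M'$. The infimum is global, so it includes distant configurations and arbitrarily large intercepts.

**Theorem 4 (The largest deficit).** *For every Thurston geometry $\mathcal M'\ne\mathrm{Sol}$ and all large $N$,*

$$cN^2\le\Delta_N(\mathcal M')\le\binom N2\log2 .$$

*The lower bound persists if $Q$ ranges over all monotone models. For logistic $Q$ and $\mathcal M'\in\{\mathbb R^3,\mathbb S^3,\mathbb H^3\}$,*

$$\Delta_N(\mathcal M')=\binom N2\log2-O(N\log N).$$

So there are Sol models whose ties are almost deterministic, yet for which the best hyperbolic model has, to first order, the log-loss of a fair coin. The proof starts from the fact that constant-curvature distances are of negative type (see Robertson, 1998, for hyperbolic space). That fact leaves an error proportional to the competitor's intercept, which is unbounded. In $\mathbb H^3$ we remove the error by a parity argument.

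**Remark 1 (The wrapped Normal cancels the height term).** The Sol positions simulated by Papamichalis and Ruane (2026) have the form $(\sigma_hg\,\phi(h),\ \sigma_hg'\phi(-h),\ h)$. Here $h=\sigma_v\xi$, $\phi(h)=(1-e^{-h})/h$, and $g,g',\xi$ are independent standard Normals. Let $\sigma_h\to\infty$ and then $\sigma_v\to\infty$. By (2), almost surely,

$$\frac{d_{ij}-4\log\sigma_h}{\sigma_v}\longrightarrow2\max(\xi_i^-,\xi_j^-)+2\max(\xi_i^+,\xi_j^+)-|\xi_i-\xi_j|=|\xi_i|+|\xi_j| ,$$

where $\xi^\pm$ are the positive and negative parts. The limit is the metric of a star, so in this regime the prior hides the heterophily that the geometry allows.

## 5 Conclusion

The triangle inequality forces triangles from constant mean degree in five Thurston geometries and from logarithmic mean degree in two. In Sol it places no asymptotic restriction on edge and triangle densities. At unrestricted scale, $\widetilde{\mathrm{SL}}$ remains with $\mathbb H^2\times\mathbb R$, Nil belongs with $\mathbb R^3$, and Sol and $\mathbb H^3$ lie at opposite extremes.

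**Which geometry can fit a dense network with almost no triangles?** Of the eight, only Sol can, when tie probabilities do not increase with distance. In Sol the two horizontal coordinates act as similarity traits and the height acts as a complementary trait. Remark 1 shows that the choice of latent distribution affects whether this capacity is used.

Three limitations apply. The constants are not optimised, and we give no network size at which the test becomes practical. The examples are large on the curvature scale, so they are consistent with the small-scale theorem of Papamichalis and Ruane (2026). Finally, we fit no data, and do not claim that heterophily explains the good performance of Sol on connectomes reported by Celińska-Kopczyńska and Kopczyński (2024).

---

# Supplementary Material

## S1 Geometric details

**Proof of Lemma 1.** By continuity we may assume $w\ne w'$. Take a unit-speed minimising geodesic, of length $L$, and put $\rho=d_{\mathbb H}(w,w')$. Its vertical speed $b=\dot\zeta-\dot u/v$ is constant, and its horizontal speed is $a=\sqrt{1-b^2}>0$. Its projection $\beta$ satisfies $\nabla_{\dot\beta}\dot\beta=bJ\dot\beta$, where $J$ is rotation by $\pi/2$ (Papamichalis and Ruane, 2026, supplement). Writing $(\dot u,\dot v)=av(\cos\theta,\sin\theta)$, we obtain

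$$\dot\theta=b-a\cos\theta,\qquad \dot\zeta=2b-\dot\theta .$$

Put $\kappa^2=a^2-b^2=1-2b^2$, so that $\kappa$ is real or imaginary. In the hyperboloid model the projection satisfies $\ddot X=a^2X+bJ\dot X$, and hence $X'''=\kappa^2X'$. The function $F(s)=\cosh d_{\mathbb H}(\beta(0),\beta(s))$ is linear in $X(s)$, with $F(0)=1$, $F'(0)=0$ and $F''(0)=a^2$. Solving $F'''=\kappa^2F'$ gives

$$\sinh\frac{d_{\mathbb H}(\beta(0),\beta(s))}2=a\,\Big|\frac{\sinh(\kappa s/2)}{\kappa}\Big|, \tag{3}$$

read as $as/2$ when $\kappa=0$.

*The angle changes by at most $2\pi$.* If $\kappa^2\ge0$, the equation for $\theta$ has an equilibrium in every period, which proves the claim. If $\kappa^2<0$, then $\theta$ is monotone and changes by $2\pi$ in time $2\pi/|\kappa|$. At that time the geodesic returns to its initial fibre, by (3). Rotations about this fibre fix it pointwise and produce other geodesics of equal length with the same endpoints. The geodesic therefore minimises no further, and $|\kappa|L\le2\pi$. In both cases

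$$|\zeta'-\zeta-2bL|\le2\pi. \tag{4}$$

*The base distance.* We claim that $|\rho^2-\kappa^2L^2|\le CL$. Note that $\operatorname{arsinh}^2(L/2)\le CL$.

If $\kappa^2\le0$, then $|\kappa^2|L^2\le2\pi L$, and (3) gives $\rho\le2\operatorname{arsinh}(L/2)$. The claim follows.

If $\kappa^2>0$, take $0<\kappa\le a\le1$. We use $\sinh x\le xe^x$, and $\operatorname{arsinh}(mx)\le\operatorname{arsinh}x+\log m$ for $m\ge1$, $x\ge0$. Then (3) gives

$$0\le\rho-\kappa L\le\min\{2\log(1/\kappa),\ 2\operatorname{arsinh}(L/2)\}.$$

Hence $0\le\rho^2-\kappa^2L^2\le4\kappa\log(1/\kappa)L+4\operatorname{arsinh}^2(L/2)\le CL$.

Since $L^2=\kappa^2L^2+2b^2L^2$, the claim yields $|\Lambda(\rho,\sqrt2\,bL)-L|\le C$. By (4), $\sqrt2\,bL$ differs from $t'-t$ by at most $\sqrt2\,\pi$. This proves (1). ∎

**Proof of Proposition 1.** Put $X=\lambda|x-x'|$ and $Y=\lambda|y-y'|$. The planes of constant $y$ are hyperbolic planes, and forgetting $y$ is a 1-Lipschitz map onto such a plane. In it, points at fixed heights $h_1,h_2$ with horizontal separation $X$ are at distance

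$$\operatorname{arcosh}\big(\cosh(h_1-h_2)+\tfrac12X^2e^{h_1+h_2}\big)=2\log X+h_1+h_2+o(1).$$

For the planes of constant $x$ the corresponding value is $2\log Y-h_1-h_2+o(1)$.

*Upper bound.* Travel at constant $y$ to $(\lambda x',\lambda y,0)$, and then at constant $x$ to the second point. The length is $2\log(XY)+h-h'+o(1)$. Exchanging the endpoints replaces $h-h'$ by $h'-h$. The shorter route gives the upper bound in (2).

*Lower bound.* Take a unit-speed minimising geodesic. Its length is $L\le4\log\lambda+O(1)$. Let $h_-$ and $h_+$ be its least and greatest heights. The metric gives $X\le Le^{-h_-}$ and $Y\le Le^{h_+}$. Thus $h_-<0<h_+$ for large $\lambda$, and

$$2(h_+-h_-)\ge L-4\log L-O(1).$$

Exchanging the endpoints if necessary, suppose that $h_-$ is reached before $h_+$. Choose a time $s_0$ between the two at which the height is zero.

If the geodesic reaches height $H>0$ before $s_0$, or height $-H$ after $s_0$, the total variation of its height is at least $2(h_+-h_-)+2H-|h|-|h'|$. This variation is at most $L$, so $H\le2\log L+O(1)$. Consequently $y$ changes by $O(L^3)=o(\lambda)$ before $s_0$, and $x$ changes by $o(\lambda)$ after $s_0$.

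The first part therefore moves $x$ by $X(1+o(1))$, and has length at least $2\log X+h+o(1)$. Likewise the second part has length at least $2\log Y-h'+o(1)$. The sum is at least $2\log(XY)-|h-h'|+o(1)$. ∎

**Proof of Lemma 2.** *Two forests.* For $s\in\{0,1\}$, grid $s$ consists of the cells

$$2^m\big([0,1)+q+(-1)^ms/3\big),\qquad m,q\in\mathbb Z .$$

Each cell lies in a unique cell of twice its length in the same grid, so each grid is a forest. For a cell $I$, let $o_I\in\mathbb H^2$ be the point above its midpoint with $v=|I|$. In each grid, attach node $i$, with $w_i=(u_i,v_i)$, to the cell $I_i\ni u_i$ satisfying $|I_i|\le v_i<2|I_i|$. A vertical segment followed by a horizontal one shows that, for $I_i\subseteq I\subseteq J$,

$$d_{\mathbb H}(w_i,o_I)\le\log\frac{|I|}{v_i}+2,\qquad d_{\mathbb H}(o_I,o_J)\le\log\frac{|J|}{|I|}+1. \tag{5}$$

*One grid suits each dyad.* Put $M=\max(v_i,v_j,|u_i-u_j|)$. From $2v_iv_j\cosh d_{\mathbb H}(w_i,w_j)=(u_i-u_j)^2+v_i^2+v_j^2$ we get

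$$d_{\mathbb H}(w_i,w_j)\ge\log\frac{M^2}{v_iv_j}-\log2 .$$

Choose $m$ with $3M<2^m\le6M$. At length $2^m$, the endpoints of the two grids are at least $2^m/3$ apart. So in one of the grids $u_i$ and $u_j$ lie in the same cell of that length. In this grid $I_i$ and $I_j$ have a least common ancestor $J$ with $|J|\le6M$. By (5), every cell $I$ on the forest path from $I_i$ to $I_j$, including its ends, satisfies

$$d_{\mathbb H}(w_i,o_I)+d_{\mathbb H}(o_I,w_j)\le\log\frac{|J|^2}{v_iv_j}+5\le d_{\mathbb H}(w_i,w_j)+C_1. \tag{6}$$

*Centroids.* In each grid keep the finite forest formed by the cells $I_i$ and the paths between them. A component carrying $n\ge1$ nodes has a cell $I$ whose deletion leaves at most $n/2$ nodes in each remaining piece. For every such component, record $(o_I,V)$, where $V$ is its set of nodes, and delete $I$ with the nodes attached to it. Carry out $\ell$ rounds of this procedure.

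Each node is recorded at most $\ell$ times in each grid, so $\sum|V|\le2N\ell$. By (6), a dyad is served as soon as a cell on its path in a suitable grid is deleted. The nodes of an unserved dyad therefore share a final component, which carries at most $N2^{-\ell}$ nodes. There are at most $N^22^{-\ell}/2$ such dyads in each grid. ∎

## S2 Proofs

**Proof of Proposition 2.** (i) For $1\le j\le n$ put $U_j=(9^{n+1}-\tfrac94\,9^j)^{1/2}$, so that $U_1>\dots>U_n>0$. Take $\alpha=3^{n+1}\lambda$, and place the vertex $\omega\in\{0,1\}^n$ at

$$w(\omega)=\Big(\sum_j\omega_je^{\lambda U_j/2},\ 1\Big),\qquad t(\omega)=\lambda\sum_j\omega_j3^j .$$

Suppose that $\omega$ and $\omega'$ first differ in coordinate $j$. As $\lambda\to\infty$, their $u$-coordinates differ by $e^{\lambda U_j/2}(1+o(1))$, so their base distance is $\lambda U_j+o(1)$. The number $q=|t(\omega)-t(\omega')|/\lambda$ does not depend on $\lambda$. By (1), their distance divided by $\lambda$ tends to

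$$\big(9^{n+1}-\tfrac94\,9^j+q^2\big)^{1/2}.$$

If they differ only in coordinate $j$, then $q=3^j$ and the limit is below $3^{n+1}$. Otherwise let $m>j$ be the last coordinate in which they differ. Then

$$q\ge3^m-\sum_{i=j}^{m-1}3^i=\tfrac12(3^m+3^j)\ge2\cdot3^j,$$

and the limit is above $3^{n+1}$. Thus $Q_n$ is attained.

(ii) Number the parts, and let $\pi(i)$ be the part of node $i$. Put $z_i=(\lambda i,\lambda i,2H\pi(i))$ and $\alpha=4\log\lambda-H$. By (2), as $\lambda\to\infty$,

$$\alpha-d_{ij}\longrightarrow H\big(2|\pi(i)-\pi(j)|-1\big)-4\log|i-j| .$$

As $H\to\infty$ this tends to $-\infty$ within parts and to $+\infty$ between parts. A diagonal sequence completes the proof. ∎

**Proof of Corollary 1.** Let $\varrho$ be the limiting edge density. For $\varrho=0$ or $1$, send $\alpha$ to $-\infty$ or $+\infty$. Assume now that $0<\varrho<1$.

We use two known results. The largest limiting triangle density at edge density $\varrho$ is $\varrho^{3/2}$, given by a clique with isolated nodes (the Kruskal–Katona bound). The smallest is given by complete multipartite graphs (Razborov, 2008). Both kinds of graph are attained in Sol: the first by placing the clique at one point and the other nodes far apart, and the second by Proposition 2. For each $N$, choose logistic models whose tie probabilities differ from these two graphs by at most $1$ in total.

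Each configuration $Z$ has a unique intercept $\alpha(Z)$ giving expected edge density $\varrho$, and $\alpha(Z)$ is continuous. Replace the intercepts of the two chosen models by these values. All tie probabilities in a model move in the same direction, so their total absolute change is $o(N^2)$. The expected number of triangles changes by $o(N^3)$. Since $\mathrm{Sol}^N$ is connected, the models $(Z,\alpha(Z))$ take every expected triangle density between the two resulting values, and these values tend to the two extremes. ∎

**Proof of Proposition 3.** *Packing.* Let $\mathrm{vol}(r)$ be the volume of a ball of radius $r$. A maximal $R/2$-separated subset of a ball of radius $R$ has at most $\mathrm{vol}(5R/4)/\mathrm{vol}(R/4)$ points. The balls of radius $R/2$ about these points cover the ball and have diameter at most $R$. So the edges at any node are covered by this number of fans.

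In $\mathbb R^3$, $\mathbb S^3$, $\mathbb S^2\times\mathbb R$ and Nil the ratio is bounded uniformly in $R$. Indeed $\mathrm{vol}(r)\asymp r^3$ for $r\le1$, while for $r\ge1$ it is of order $r^3$, $1$, $r$ and $r^4$ respectively. In every geometry the ratio is bounded when $R$ is bounded.

*Hyperbolic space.* The graph is the intersection graph of the closed balls of radius $R/2$ about the nodes. In the half-space model these are Euclidean balls. Assign each edge to the endpoint whose ball has the smaller Euclidean radius, breaking ties arbitrarily.

Fix a ball with Euclidean centre $p$ and radius $r$. Any ball at least as large that meets it contains a ball of radius $r$ centred within $2r$ of $p$. It therefore contains a point of a fixed $r$-net of the Euclidean ball $B(p,2r)$. The net has bounded size, and balls with a common point form a clique. This proves (i).

*Type II.* By the packing argument we may assume $R\ge4C_0+C_1+2$. Write $z_i=(w_i,t_i)$ and $\rho_{ij}=d_{\mathbb H}(w_i,w_j)$, and apply Lemma 2. It suffices to cover the edges served by one hub $(o,V)$ with $C|V|$ fans.

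Put $r_j=d_{\mathbb H}(w_j,o)$. For $i\in V$, let $S_i$ be the set of neighbours $j$ of $i$ such that the hub serves $\{i,j\}$ and $r_j\le r_i$. Every edge served by the hub arises in this way, so it suffices to split each $S_i$ into a bounded number of cliques. By (1), each $j\in S_i$ satisfies

$$\Lambda(r_i+r_j,\ t_j-t_i)\le R+C_0+C_1\le2R. \tag{7}$$

Put $A=1+4C_0+2C_1$. Partition the closed hyperbolic disc of radius $A$ about $o$ into a bounded number of pieces of diameter at most $1$. Let $w_j^*$ be the point of the segment from $o$ to $w_j$ at distance $\min(r_j,A)$ from $o$. Classify $j\in S_i$ by the piece containing $w_j^*$ and by the integer $\lfloor4(t_j-t_i)/R\rfloor$. By (7), the number of classes is bounded.

Let $j,k$ lie in one class, labelled so that $|t_j-t_i|\ge|t_k-t_i|$. The two differences lie on the same side of zero. Hence

$$|t_j-t_k|\le\min\{R/4,\ |t_j-t_i|\},\qquad \rho_{jk}\le(r_j-A)^++(r_k-A)^++1 .$$

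If $\rho_{jk}\le R/2$, then $d_{jk}\le3R/4+C_0\le R$.

If $\rho_{jk}>R/2\ge1$, then at least one of $r_j,r_k$ exceeds $A$. Since $r_k\le r_i$, it follows that $\rho_{jk}\le r_i+r_j-(A-1)$. On the region $\rho\ge R/2$, $|t|\le R/4$ we have $\partial_\rho\Lambda\ge\tfrac12$. Therefore

$$\begin{aligned}d_{jk}&\le\Lambda(\rho_{jk},\,t_j-t_k)+C_0\\&\le\Lambda(r_i+r_j,\,t_j-t_k)-\tfrac12(A-1)+C_0\\&\le\Lambda(r_i+r_j,\,t_j-t_i)-C_0-C_1\ \le\ R,\end{aligned}$$

where the last step is (7). Each class is a clique, which proves (ii). ∎

**Proof of Theorem 1.** *Upper bounds.* A fan covers at most $k-1$ edges. Proposition 3(i) gives $CkN$ in type I. In type II, Proposition 3(ii) with $\ell=\lceil\log_2(2N/k)\rceil$ gives $CkN\ell+kN/2$. In Sol the upper bound is Turán's theorem.

*Lower bounds.* In type I, take $\lfloor N/k\rfloor$ groups of $k$ coincident nodes, put the groups and the remaining nodes at distinct points, and let $R$ be small. This gives at least $kN/8$ edges.

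In type II, put $q=\lfloor k/2\rfloor$ and $n=\lfloor\log_2(N/q)\rfloor\ge1$. Place $q$ nodes at each vertex of the hypercube in Proposition 2. Isolate the remaining nodes by spacing them far apart in $t$. The resulting graph is attained, and its largest clique has $2q\le k$ nodes. Since $q2^n>N/2$, its number of edges is at least

$$q^2n2^{n-1}\ge\tfrac14qnN\ge ckN\log(2N/k).$$

In Sol, apply Proposition 2(ii). ∎

**Proof of Theorem 2.** Write $e(G)$ and $T(G)$ for the numbers of edges and triangles of a graph.

*From fans to triangles.* Suppose that $F$ fans cover $m$ edges of $G$. Shrink the fans so that no edge is covered twice, and discard the empty ones. Each pair of elements of $S$ in a fan $(i,S)$ gives a triangle, and each triangle arises at most three times. Thus $\sum(|S|-1)^2\le6T(G)$, and the Cauchy–Schwarz inequality gives

$$m\le F+\sqrt{6F\,T(G)}. \tag{8}$$

*Level sets.* Take a monotone model with at most $\tau$ expected triangles. For $0<s\le1$, let $G_s$ have the edges $\{ij:p_{ij}\ge s\}$. Since $f$ is non-increasing, $G_s$ is a ball graph or has no edges. Moreover

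$$\frac{ND}2=\int_0^1e(G_s)\,ds,\qquad T(G_s)\le\tau s^{-3}.$$

Put $s_0=\max(1,\tau^{1/3})/N$. The levels $s\le s_0$ contribute at most $N^2s_0$ to the integral. For the other levels put $x=s/s_0\in[1,N]$, so that $T(G_s)\le N^3x^{-3}$.

In type I, Proposition 3 and (8) give $e(G_s)\le CN+CN^2x^{-3/2}$. In type II, use them with $\ell(x)=1+\lceil2\log_2x\rceil\le C\log N$ to obtain

$$e(G_s)\le CN\log N+CN^2\big(\ell(x)^{1/2}x^{-3/2}+x^{-2}\big).$$

The functions of $x$ in these bounds are integrable on $[1,\infty)$, and $ds=s_0\,dx$. Hence $ND\le CNL_{\mathcal M}(N)+CN^2s_0$. Together with $D\le N$, this proves the upper bound in types I and II. In Sol, $D\le N$ suffices.

*Lower bounds.* Theorem 1 with $k=2$ gives a ball graph without triangles whose mean degree is of order $L_{\mathcal M}(N)$. In type II and in Sol it is attained, so logistic models reach that order of degree with arbitrarily few expected triangles.

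For $\tau>0$, coincident positions with the constant tie probability $\min(\tfrac12,\tau^{1/3}/N)$ give a logistic model with at most $\tau$ expected triangles. Its mean degree is of order $\min(N,\tau^{1/3})$. The better of the two constructions proves the lower bound. ∎

**Proof of Theorem 3.** (i) We use the bounded differences inequality (McDiarmid, 1989). If a function of $m$ independent variables changes by at most $B$ when one variable changes, then a one-sided deviation of size $x$ from its mean has probability at most $\exp(-2x^2/(mB^2))$.

If the expected number of edges is at most $N^2/6$, the probability of seeing at least $N^2/5$ is at most $e^{-N^2/225}$. Otherwise $D>N/3$. Theorem 2 then gives an absolute $\delta>0$ such that, for large $N$, the expected number of triangles is at least $2\delta N^3$. One dyad changes this count by at most $N$. So the probability of seeing at most $\delta N^3$ triangles is at most $e^{-4\delta^2N^2}$.

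(ii) Let $\mu$ be the law of $(\lambda g,\lambda g',H\epsilon+g'')$. Here $g,g',g''$ are standard Normals, $\epsilon$ is a uniform sign, and all four are independent. Put $\alpha=4\log\lambda-H$. By (2), as $\lambda\to\infty$ the log-odds of a tie between nodes $1$ and $2$ tend almost surely to

$$\big|H(\epsilon_1-\epsilon_2)+g_1''-g_2''\big|-H-2\log\big|(g_1-g_2)(g_1'-g_2')\big| .$$

As $H\to\infty$, the corresponding probability tends to $\mathbf 1\{\epsilon_1\ne\epsilon_2\}$. By dominated convergence we can fix $H$, and then $\lambda$, so that $\mathbb E\,p_{12}>0.45$ and $\mathbb E\,p_{12}p_{13}p_{23}<\delta$.

Indicators that involve disjoint sets of nodes are independent. The edge and triangle counts therefore have variances $O(N^3)$ and $O(N^5)$, and Chebyshev's inequality gives (ii). ∎

The last proof uses two standard facts.

*Crofton's formula* (Santaló, 1976; Robertson, 1998). In $\mathbb R^3$, $\mathbb S^3$ and $\mathbb H^3$ there is an invariant measure $\nu$ on totally geodesic planes (great spheres in $\mathbb S^3$) such that $d(p,q)$ is the measure of the planes separating $p$ from $q$. On the planes crossing a geodesic, its density is $\sin2\psi\,ds\,d\psi$. Here $s$ is the arclength coordinate of the crossing, and $\psi\in[0,\pi/2)$ is the angle between the geodesic and the normal to the plane.

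*Gromov's tree approximation* (Ghys and de la Harpe, 1990, Chapter 2). Any $N\ge2$ points of $\mathbb H^3$ can be mapped to vertices of a finite tree with positive edge lengths so that each distance changes by at most $C\log N$.

**Lemma 3 (Odd planes).** *Let $N$ be even and $z_1,\dots,z_N\in\mathbb H^3$. Call a plane odd if it has an odd number of the nodes on each side. There is a perfect matching $\mathcal P$ of the nodes with*

$$\nu(\text{odd planes})\ge\sum_{ij\in\mathcal P}d_{ij}-CN\log N .$$

**Proof.** Take an approximating tree with error $B=C\log N$. After pruning and suppressing vertices, every vertex of degree at most two carries a node. The tree then has at most $2N$ edges, and distinct edges induce distinct bipartitions of the nodes, each with two non-empty sides.

Let $\mathcal P$ be a perfect matching of least total tree length. Its paths are edge-disjoint, since two paths sharing an edge could be re-paired at smaller cost. By parity they use exactly the edges whose bipartitions are odd. The lengths of these edges thus sum to at least $\sum_{\mathcal P}d_{ij}-NB/2$. It remains to show that the planes inducing the bipartition $(V_0,V_1)$ of an edge of length $l$ have measure at least $l-2B-4$. We may assume $l>2B+4$.

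Choose positions $p_0$ and $p_1$ of nodes in $V_0$ and $V_1$, and put

$$L=d(p_0,p_1),\qquad g(q)=\tfrac12\big(d(q,p_0)-d(q,p_1)+L\big).$$

In the tree, the analogue of $g$ locates the projection onto the path between the two chosen nodes. That path contains the edge in question. Hence $g(z_j)-g(z_i)\ge l-2B$ for all $i\in V_0$ and $j\in V_1$.

Let $s(q)$ be the arclength coordinate of the foot of $q$ on the line through $p_0$ and $p_1$, with $s(p_0)=0$ and $s(p_1)=L$. The hyperbolic Pythagorean theorem gives

$$\frac{\cosh d(q,p_0)}{\cosh d(q,p_1)}=\frac{\cosh s(q)}{\cosh(s(q)-L)} .$$

Since $0\le|x|-\log\cosh x\le\log2$, the value $g(q)$ is within $\log2$ of the truncation of $s(q)$ to $[0,L]$. Truncation is non-decreasing and 1-Lipschitz. So the feet of $V_0$ and those of $V_1$ lie on opposite sides of an interval $I$ of length $l-2B-2$.

Consider a plane crossing the line at $s$ with angle $\psi$. In the Klein model centred at the crossing, with the line as first axis, the first coordinate on the plane has absolute value at most $\sin\psi$. The feet of its points are therefore within $\operatorname{artanh}(\sin\psi)$ of $s$. If this range lies in the interior of $I$, the plane separates $V_0$ from $V_1$. Such planes have measure at least

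$$|I|-2\int_0^{\pi/2}\operatorname{artanh}(\sin\psi)\sin2\psi\,d\psi=|I|-2=l-2B-4 .$$

Summing over the odd edges proves the lemma. ∎

**Proof of Theorem 4.** Coincident positions with intercept zero give the uniform law on graphs. The divergence from any law to it is at most $\binom N2\log2$.

Let $K$ be the balanced complete bipartite graph on the $N$ nodes. Data processing applied to the event $\{Y=K\}$ gives $\mathrm{KL}(P\|Q)\ge-P(K)\log Q(K)-\log2$. By Proposition 2, $P(K)$ can be made arbitrarily close to one in Sol. Hence

$$\Delta_N(\mathcal M')\ge\inf_Q\{-\log Q(K)\}-\log2 .$$

The test of Theorem 3 rejects $K$, so $Q(K)\le e^{-cN^2}$ for every monotone model outside Sol. This proves the first lower bound.

Now let $\mathcal M'$ have constant curvature, and let $Q$ have log-odds $\eta_{ij}=\alpha-d_{ij}$. Deleting a node cannot increase $-\log Q(K)$ and changes $\binom N2$ by $O(N)$, so we may assume that $N$ is even. Let $\epsilon_i=\pm1$ indicate the two parts. Then $\sum_{i<j}\epsilon_i\epsilon_j=-N/2$, and

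$$-\log Q(K)=\sum_{i<j}\log\big(1+e^{\epsilon_i\epsilon_j\eta_{ij}}\big)=\sum_{i<j}\log\Big(2\cosh\frac{\eta_{ij}}2\Big)+\frac E2-\frac{N\alpha}4, \tag{9}$$

where $E=-\sum_{i<j}\epsilon_i\epsilon_jd_{ij}$. For a plane, let $\Phi$ be the sum of the $\epsilon_i$ on one side. The sum on the other side is $-\Phi$, so Crofton's formula gives

$$E=\int\Phi^2\,d\nu\ \ge\ \nu(\text{odd planes})\ \ge\ 0 .$$

*The cases $\mathbb H^3$ and $\mathbb S^3$.* There is a perfect matching $\mathcal P$ with $E\ge\sum_{\mathcal P}d_{ij}-CN\log N$. In $\mathbb H^3$ this follows from Lemma 3. In $\mathbb S^3$ it holds for any matching, since $d_{ij}\le\pi$. The matching has $N/2$ dyads, so

$$\frac E2-\frac{N\alpha}4\ge-\frac12\sum_{ij\in\mathcal P}\eta_{ij}-CN\log N .$$

In (9), use $\log(2\cosh(\eta/2))\ge\eta/2$ on the matched dyads and $\log(2\cosh(\eta/2))\ge\log2$ on the others. This gives

$$-\log Q(K)\ge\Big(\binom N2-\frac N2\Big)\log2-CN\log N .$$

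*The case $\mathbb R^3$.* If $\alpha\le1$, then (9) is at least $\binom N2\log2-N/4$. Suppose that $\alpha>1$. No five distinct points of $\mathbb R^3$ are equidistant. By scaling and compactness, there is an absolute $\gamma>0$ such that any five nodes include a dyad with $|d_{ij}-\alpha|\ge\gamma\alpha$. Averaging over five-node sets shows that at least one tenth of all dyads have $|\eta_{ij}|\ge\gamma\alpha$. Convexity gives $\log\cosh(\gamma\alpha/2)\ge\alpha\log\cosh(\gamma/2)$. By (9),

$$-\log Q(K)\ge\binom N2\log2+\alpha\Big\{\frac1{10}\binom N2\log\cosh\frac\gamma2-\frac N4\Big\},$$

and the term in braces is positive for large $N$. ∎
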